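# When Symmetry Replaces Smoothness in Equivariant Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when group symmetry alone makes meta-learning possible. Let a connected Lie group $G$ act properly on the input space. Tasks are bounded measurable functions drawn from an unknown $G$-invariant distribution, and each is observed at $m$ random points. We assume no smoothness and no parametric form. We prove that the Bayes prediction map is uniformly learnable if and only if the commutator subgroup $[G,G]$ acts transitively. Thus rigid motions of the plane suffice, while translations and the rotation-scale group do not. When the condition holds and labels are noisy, $\varepsilon^{-2-o(1)}$ tasks give excess log-loss $\varepsilon$ for every fixed $m$, and no smaller exponent works for all $m$. One learner attains this bound without knowing the group or its action. The main tool is a regularity theorem: under the commutator condition, blurring an arbitrary invariant process at scale $\delta$ changes its correlation functions by $O(\delta^{1/13})$.

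## 1 Introduction

A conditional neural process (CNP) learns, from many small data sets, a map from a context set and a target location to a predictive distribution (Garnelo et al., 2018). ConvCNP makes this map translation equivariant (Gordon et al., 2020). Kawano et al. (2021) introduced EquivCNP for general Lie groups, expecting richer symmetry to improve generalization. Their decomposition theorem concerns the form of equivariant maps. It leaves open what symmetry contributes to learning, and whether other groups contribute anything that translations do not.

The usual account is that symmetry lowers the dimension in a nonparametric rate, while smoothness makes learning possible in the first place. For images with edges and fine texture, a known smoothness bound is a strong assumption. We therefore ask two questions: (1) can symmetry by itself guarantee generalization to new tasks? (2) If so, for which groups, and from how many tasks?

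The answer depends on one algebraic condition. Suppose that tasks are $L$-Lipschitz, so that $1/L$ is their finest scale, and fix a small target accuracy. There are exactly three regimes.

| Action on the input space | Training tasks needed | Planar examples |
|---|---|---|
| $G$ is not transitive | $\Omega(L)$ | $SO(2)$ |
| $G$ is transitive, $[G,G]$ is not | $\Theta(\log L)$ | $T(2)$, $\mathbb R_{>0}\times SO(2)$ |
| $[G,G]$ is transitive | $O(1)$, even for measurable tasks | $SE(2)$ |

The four examples are the groups compared by Kawano et al. The third regime is our main result. There, symmetry forces a quantitative regularity on everything that a finite random context can observe.

We first state the characterization. We then construct the learner, whose output is exactly equivariant, and extend the guarantee to unknown and inexact symmetries. Complete proofs are in the supplementary material.

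## 2 Related Work

### 2.1 Learning with Group Equivariance

Elesedy and Zaidi (2021) prove a strict generalization benefit for equivariant linear models. Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain for kernel regression. The latter obtain the minimax rate $N^{-2s/(2s+D)}$ for invariant functions of Sobolev smoothness $s$, where $D$ is the dimension of the quotient space. Such rates give nothing when $s=0$, and their exponent depends on the group only through $D$. Our criterion separates actions with the same $D$. It uses the fact that a prediction map comes from an invariant *process*, which is more restrictive than being an invariant function.

### 2.2 Equivariant Neural Processes

Holderrieth et al. (2021), Huang et al. (2023) and Ashman et al. (2024) develop further equivariant CNPs and relate invariant processes to equivariant prediction maps. Young (2026) studies the representational capacity of neural processes. These works address what the models can express. We study how many tasks any learner needs.

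### 2.3 Regularity from Symmetry

Crum (1956) proved that measurable isotropic positive definite functions on $\mathbb R^d$, $d\ge2$, are continuous away from the origin. Marinucci and Peccati (2012) prove mean-square continuity for measurable invariant fields on compact homogeneous spaces. Bourgain (1986) used the smoothing effect of rotations to count point configurations.

The principle that convolution on a sufficiently non-abelian group removes fine structure is called quasirandomness (Gowers, 2008). The closest precedents for our Theorem 4 are the mixing inequalities for $SL_2(\mathbb R)$ (Bourgain and Yehudayoff, 2013), simple Lie groups (Boutonnet et al., 2017) and compact locally random groups (Mallahi-Karai et al., 2020). Theorem 4 holds under the exact condition on a proper action, covers solvable groups such as $SE(2)$, and has an exponent independent of the group.

Our covering bound is in the spirit of Alon and Roichman (1994). The passage from covers to estimators follows Yang and Barron (1999).

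## 3 Characterization Theorem

Let $\mathcal X$ be a connected smooth manifold of dimension $d\ge1$. Let $G$ be a connected Lie group of dimension $q$ acting smoothly and properly on $\mathcal X$. We fix a $G$-invariant Riemannian metric, which exists by Palais (1961).

Locations are drawn from a probability measure $\mu$ on a nonempty, relatively compact open window $W\subset\mathcal X$. Its density on $W$ is bounded above and away from zero. We fix $m\ge2$.

A *task* is a measurable function $f:\mathcal X\to[-1,1]$, up to null sets. A *task law* $P$ is a Borel probability measure on tasks, for the $L^1_{\rm loc}$ topology. It is *invariant* if $f\circ g$ has the same law as $f$ for every $g\in G$. We write $\mathcal P_G$ for the set of all invariant laws, and $\mathcal P_{G,L}$ for those concentrated on $L$-Lipschitz tasks.

A data set $(x_i,y_i)_{i=1}^m$ is generated by drawing $f\sim P$, independent locations $x_i\sim\mu$, and conditionally independent labels. We treat three known label models, each with an exponent $\theta$.

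- **Noisy binary:** $y\in\{\pm1\}$ has mean $\beta f(x)$, where $0<\beta<1$. Put $\theta=1$.
- **Gaussian:** $y\sim\mathcal N(f(x),\sigma^2)$, where $\sigma>0$. Let $\theta$ be any fixed number greater than $1$.
- **Unrestricted binary:** the binary model with $\beta=1$, which includes noiseless black-and-white images. Put $\theta=2$.

Let $\nu$ be the law of $y$ when $f(x)=0$, and let $\Lambda(t,y)$ be the $\nu$-density of $y$ when $f(x)=t$. With respect to $(\mu\otimes\nu)^m$, a data set has density
$$p_P(x,y)=\mathbb E_{f\sim P}\prod_{i=1}^m\Lambda(f(x_i),y_i).$$

A *prediction map* $\Phi$ assigns a density $\Phi(y\mid x,Z_k)$ to every target $x$ and context $Z_k=(x_i,y_i)_{i\le k}$ with $0\le k<m$. The *Bayes map* $\Phi_P$ assigns the true conditional density. The excess log-loss, summed over context sizes, is
$$R(P,\Phi)=\sum_{k=0}^{m-1}\mathbb E\log\frac{\Phi_P(y_{k+1}\mid x_{k+1},Z_k)}{\Phi(y_{k+1}\mid x_{k+1},Z_k)}=\mathrm{KL}(p_P\,\|\,p_\Phi),$$
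where $p_\Phi=\prod_k\Phi(y_{k+1}\mid x_{k+1},Z_k)$. Every summand is nonnegative.

**Definition 1 (Task Complexity).** A learner maps $N$ independent data sets to a prediction map $\hat\Phi$. For a class $\mathcal P$ of task laws, $N(\varepsilon,\mathcal P)$ is the least $N$ for which some learner satisfies $\sup_{P\in\mathcal P}\mathbb E R(P,\hat\Phi)\le\varepsilon$.

Constants $c,C>0$ may depend on the action, the metric, $\mu$, $m$, $\theta$ and the label model. They never depend on $P$, $L$ or $\varepsilon$.

**Theorem 1 (Characterization Theorem).** *The following are equivalent.*

- *(I) $N(\varepsilon,\mathcal P_G)<\infty$ for every $\varepsilon>0$.*
- *(II) The commutator subgroup $[G,G]$ acts transitively on $\mathcal X$.*
- *(III) $N(\varepsilon,\mathcal P_G)\le C\varepsilon^{-1-\theta}\log^3(1/\varepsilon)$ for all $0<\varepsilon\le1/2$.*

*The bound in (III) is attained by a learner that always outputs the Bayes map of an invariant task law.*

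The learned map is therefore permutation invariant, $G$-equivariant, and consistent under conditioning. It also generalizes zero-shot: its risk is unchanged when test locations come from $g_*\mu$, for any $g\in G$.

For noisy labels, the exponent $2$ cannot be lowered uniformly in $m$.

**Theorem 2.** *If $G$ is transitive and $dm>q$, then $N(\varepsilon,\mathcal P_G)\ge c\,\varepsilon^{-2dm/(dm+q)}$ for all sufficiently small $\varepsilon$.*

The next theorem measures the failure when (II) does not hold.

**Theorem 3.** *There is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and all sufficiently large $L$.*

- *(a) If $G$ is not transitive, then $N(\varepsilon,\mathcal P_{G,L})\ge cL$.*
- *(b) If $G$ is transitive and $[G,G]$ is not, then $c\log L\le N(\varepsilon,\mathcal P_{G,L})\le C_\varepsilon\log L$, where $C_\varepsilon$ may also depend on $\varepsilon$.*

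## 4 Learning Equivariant Prediction Maps

In this section $G$ is transitive. Section 4.1 shows that symmetry removes fine scales, and Section 4.2 bounds the complexity of what remains. Section 4.3 gives the learner. Section 4.4 treats unknown symmetries.

### 4.1 Group Convolution and Regularity

A *pose law* $\kappa$ is a probability measure on $G$ with a bounded, compactly supported density with respect to left Haar measure. Fix one, and allow constants to depend on it. A bounded measurable function $u$ on $\mathcal X$ defines the group convolution
$$T_u:L^2(\kappa)\to L^2(\mu),\qquad (T_uw)(x)=\int u(gx)\,w(g)\,d\kappa(g).$$
This operator depends only on the values of $u$ on the compact set $V=\operatorname{supp}(\kappa)\,\overline W$.

Let $\psi_\delta(x,x')=c_\delta\,(1-\operatorname{dist}(x,x')/\delta)_+$ be the invariant tent kernel, normalized to have integral one in either variable. Put $S_\delta u(x)=\int\psi_\delta(x,x')u(x')\,dx'$. For small $\delta$ we have $c_\delta\asymp\delta^{-d}$. Hence $|u|\le1$ implies that $|S_\delta u|\le1$ and that $S_\delta u$ is $(C/\delta)$-Lipschitz.

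**Theorem 4 (Regularity Theorem).** *Suppose that $[G,G]$ is transitive. There are $C,\delta_0>0$ such that, for every measurable $u$ with $|u|\le1$ and every $0<\delta\le\delta_0$,*
$$\|T_{u-S_\delta u}\|\le C\delta^{1/13}.$$

To apply it, call a function of $(x_1,\dots,x_m)$ an *atom* if it has the form
$$a_{w,f_1,\dots,f_m}(x)=\int w(g)\prod_{i=1}^m f_i(gx_i)\,d\kappa(g),\qquad |w|\le1,\quad |f_i|\le1.$$
With all locations except $x_i$ fixed, an atom is $T_{f_i}$ applied to a function of $g$ bounded by one. Replacing one factor at a time gives
$$\|a_{w,f_1,\dots,f_m}-a_{w,f_1',\dots,f_m'}\|_{L^2(\mu^m)}\le\sum_{i=1}^m\|T_{f_i-f_i'}\|.\tag{1}$$
Under the hypothesis of Theorem 4, every invariant law therefore satisfies
$$\Big\|\mathbb E\prod_i f(x_i)-\mathbb E\prod_i S_\delta f(x_i)\Big\|_{L^2(\mu^m)}\le Cm\,\delta^{1/13}.$$
The residual $f-S_\delta f$ need not be small. In the binary models, the estimate says that it is almost indistinguishable from independent label noise at $m$ random locations.

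### 4.2 Covering the Correlation Functions

Let $\mathcal C_\infty$ be the closed convex hull of all atoms in $L^2(\mu^m)$. Define $\mathcal C_L$ in the same way using only $L$-Lipschitz $f_i$. For a set $\mathcal S$, let $H(\mathcal S,r)$ be the logarithm of the least size of an $r$-net contained in $\mathcal S$.

**Proposition 1.** *For $L\ge2$ and $0<r\le1/2$,*
$$H(\mathcal C_L,r)\le Cr^{-2}\log^2(1/r)\log(L/r).$$
*If $[G,G]$ is transitive, then also $H(\mathcal C_\infty,r)\le Cr^{-2}\log^3(1/r)$.*

The *moments* of a task law are the functions $c_k^P(x)=\mathbb E\prod_i f(x_i)^{k_i}$, for $k\in\mathbb Z_{\ge0}^m$. If $P$ is invariant, we may replace $f$ by $f\circ g$ and average over $g\sim\kappa$. Hence all its moments lie in $\mathcal C_\infty$.

### 4.3 The Learner

Let $\delta_{\mathbf 0}$ be the law of the zero task. For an accuracy parameter $r\le1/2$, put $J=1$ for binary labels and $J=\lceil\log(1/r)\rceil$ for Gaussian labels.

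> **Algorithm 1**
> 1. Take a smallest $r$-net of $\mathcal C_\infty$.
> 2. Group the invariant laws by the net points nearest to their moments $c_k^P$, $k\in\{0,\dots,J\}^m$.
> 3. Choose one law $P'$ from each group and form the candidate $(1-r)P'+r\delta_{\mathbf 0}$.
> 4. From the uniform prior on candidates, compute the posterior mixtures after $0,1,\dots,N$ data sets. Let $\hat P$ be their average.
> 5. Output $\Phi_{\hat P}$.

Every candidate is invariant, so $\hat P$ is invariant.

### 4.4 Unknown and Inexact Symmetry

Training images are often posed within a bounded range, and the relevant group may be unknown. The following class covers this case.

**Definition 2 (Randomly Posed Tasks).** For a pose law $\kappa$ and $M\ge1$, the class $\mathcal P_G(\kappa,M)$ consists of all laws $P$ with
$$P\le M\cdot\operatorname{Law}(f_0\circ g)$$
for some random task $f_0$ independent of $g\sim\kappa$.

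The template $f_0$ has an arbitrary law, and the factor $M$ permits dependence between template and pose. The class contains $\mathcal P_G$.

**Theorem 5 (Adaptation).** *For each $0<\varepsilon\le1/2$ there is a learner, depending only on $\varepsilon,\mathcal X,\mu,m,\theta$ and the label model, with the following property. For every smooth proper action of a connected Lie group $G$ with $[G,G]$ transitive, and all $\kappa$ and $M$,*
$$N\ge C\varepsilon^{-1-\theta}\log^3(1/\varepsilon)\quad\Longrightarrow\quad\sup_{P\in\mathcal P_G(\kappa,M)}\mathbb E R(P,\hat\Phi)\le\varepsilon.$$
*Here $C$ may depend on the action, $\kappa$ and $M$, but not on $\varepsilon$.*

The action need not be linear or belong to a parametric family. For example, it may be $SE(2)$ conjugated by an unknown diffeomorphism of the plane. This learner's guarantee is confined to the training window.

## 5 Examples

### 5.1 The Plane

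Consider the stationary tasks $\cos(\lambda\langle v,x\rangle+\zeta)$, with a fixed unit vector $v$ and a uniform phase $\zeta$. Their covariances $\frac12\cos(\lambda\langle v,x-x'\rangle)$ stay far apart at widely spaced frequencies. A learner must identify one of infinitely many frequencies, and no fixed number of tasks suffices. The rotation-scale group on $\mathbb R^2\setminus\{0\}$ has the same obstruction, with $\log|x|$ in place of $\langle v,x\rangle$.

If $v$ is uniformly rotated, the covariance becomes the Bessel function $\frac12J_0(\lambda|x-x'|)$, which tends to zero for $x\ne x'$. The high frequencies then become indistinguishable. The commutator subgroup of $SE(2)$ is $T(2)$, so Theorem 4 extends this observation to every invariant process and every correlation order.

Theorem 5 also covers similarity and affine poses with bounded, compactly supported densities, since these groups contain $SE(2)$. The reduction is at the start of Section D.

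### 5.2 Other Spaces

For $d\ge2$, condition (II) holds for $SE(d)$ on $\mathbb R^d$, $SO(d+1)$ on the sphere $S^d$, and $SO^+(d,1)$ on hyperbolic space.

Neither dimension nor non-commutativity decides the question. Let each of the three-dimensional groups $\mathbb R^3$, the Heisenberg group, $SE(2)$ and $SO(3)$ act on itself. Only the last action satisfies (II).

## 6 Discussion

For proper actions of connected Lie groups, symmetry replaces smoothness exactly when the commutator subgroup is transitive. Passing from translations to rigid motions therefore changes whether assumption-free meta-learning is possible at all.

The results are statistical. Our learners are not computationally efficient, and we do not analyze gradient training of EquivCNP. The exponent in Theorem 1 is independent of $m$, but our constants grow rapidly with $m$. For fixed $m$, a gap remains between Theorems 1 and 2. We also do not know whether the exponent $3$ for unrestricted binary labels is necessary.

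## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- M. Ashman, C. Diaconu, A. Weller, W. Bruinsma and R. E. Turner. Approximately equivariant neural processes. arXiv:2406.13488, 2024.
- A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.
- J. Bourgain. A Szemerédi type theorem for sets of positive density in $\mathbb R^k$. *Israel J. Math.*, 1986.
- J. Bourgain and A. Yehudayoff. Expansion in $SL_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.*, 2013.
- R. Boutonnet, A. Ioana and A. Salehi Golsefidy. Local spectral gap in simple Lie groups and applications. *Invent. Math.*, 2017.
- M. M. Crum. On positive-definite functions. *Proc. London Math. Soc.*, 1956.
- B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. arXiv:2102.10333, 2021.
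- M. Garnelo et al. Conditional neural processes. *ICML*, 2018.
- J. Gordon et al. Convolutional conditional neural processes. *ICLR*, 2020.
- W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.
- P. Holderrieth, M. Hutchinson and Y. W. Teh. Equivariant learning of stochastic fields: Gaussian processes and steerable conditional neural processes. *ICML*, 2021.
- D. Huang et al. Practical equivariances via relational conditional neural processes. arXiv:2306.10915, 2023.
- M. Kawano, W. Kumagai, A. Sannai, Y. Iwasawa and Y. Matsuo. Group equivariant conditional neural processes. *ICLR*, 2021. arXiv:2102.08759.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- K. Mallahi-Karai, A. Mohammadi and A. Salehi Golsefidy. Locally random groups. arXiv:2008.13645, 2020.
- D. Marinucci and G. Peccati. Mean-square continuity on homogeneous spaces of compact groups. arXiv:1210.7676, 2012.
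- B. Matérn. *Spatial Variation*. 1960.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. S. Palais. On the existence of slices for actions of non-compact Lie groups. *Ann. of Math.*, 1961.
- B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269, 2023.
- N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 1974.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

# Supplementary Material

## A. Proof of Theorem 4

Let $A_1,\dots,A_q$ be a basis of the Lie algebra $\mathfrak g$, with $[A_i,A_j]=\sum_kc_{ij}^kA_k$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm.

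The idea is that the leading principal components of a randomly moved function carry a low-dimensional approximate representation of $\mathfrak g$. Its generators may be arbitrarily large, but their commutators are bounded.

**Lemma 1.** *Let $\rho_1,\dots,\rho_q$ be skew-Hermitian $n\times n$ matrices such that*
$$\Big\|[\rho_i,\rho_j]-\sum_kc_{ij}^k\rho_k\Big\|_F\le E\quad\text{for all }i,j.$$
*Then $\|[\rho_i,\rho_j]\|\le Cn^2(1+E)$, where $C$ depends only on the structure constants.*

*Proof.* Write $\rho_j=\sqrt{-1}\,a_j$ with $a_j$ Hermitian. Fix $i$ and work in an orthonormal eigenbasis of $a_i$, with eigenvalues $t_1,\dots,t_n$. Let $z_{kl}\in\mathbb C^q$ list the $(k,l)$ entries of $a_1,\dots,a_q$. The hypothesis gives
$$(t_k-t_l)z_{kl}=M_iz_{kl}+e_{kl},\qquad\sum_{k,l}|e_{kl}|^2\le qE^2,$$
where the $q\times q$ matrix $M_i$ depends only on the structure constants. Put $R=1+2\max_i\|M_i\|$. Then
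$$|t_k-t_l|\ge R\quad\Longrightarrow\quad|t_k-t_l|\,|z_{kl}|\le2|e_{kl}|.\tag{2}$$

Split the spectrum of $a_i$ into clusters by cutting at every gap of length at least $R$. Let $\tau_i(t)$ be the least element of the cluster containing $t$. Then $0\le t-\tau_i(t)\le nR$. The function $\tau_i$ is constant on clusters, and points in distinct clusters are at least $R$ apart. Thus $\tau_i$ is $(n+1)$-Lipschitz on the spectrum.

Set $d_i=\tau_i(a_i)$ and $b_i=a_i-d_i$, so that $\|b_i\|\le nR$. Comparing entries in the eigenbasis gives, for every matrix $Y$,
$$\|[d_i,Y]\|_F\le(n+1)\|[a_i,Y]\|_F.\tag{3}$$
The entries of $[d_i,a_j]$ vanish within a cluster, and (2) applies between clusters. Therefore
$$\|[d_i,a_j]\|_F\le2(n+1)\sqrt q\,E.\tag{4}$$
These basis-independent inequalities hold for all $i,j$. Applying (3) with $Y=d_j$, and then (4) with the indices exchanged, gives $\|[d_i,d_j]\|_F\le2(n+1)^2\sqrt q\,E$. Finally,
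$$[a_i,a_j]=[b_i,b_j]+[d_i,a_j]+[a_i,d_j]-[d_i,d_j],$$
and $\|[b_i,b_j]\|\le2n^2R^2$. ∎

Let $\pi(g)h=h\circ g^{-1}$ be the unitary representation on $L^2(\mathcal X)$, and put $D_A=\frac{d}{dt}\pi(e^{tA})|_{t=0}$. The $D_A$ are vector fields, are skew-symmetric on $C_c^\infty(\mathcal X)$, and satisfy $[D_A,D_B]=D_{[A,B]}$.

Choose a smooth, compactly supported probability density $k$ on $G$ with $\kappa\le Ck\,dg$. Put $V'=\operatorname{supp}(k)\,\overline W$. For $h\in C_c^\infty(W)$ with $\|h\|_2=1$, define
$$\Sigma v=\int\langle v,\pi(g)h\rangle\,\pi(g)h\;k(g)\,dg.$$
This operator is positive and has trace one. Its kernel is smooth and supported in $V'\times V'$. Its eigenfunctions with nonzero eigenvalue are therefore smooth and supported in $V'$.

**Lemma 2.** *For $0<\eta\le1$ there is a spectral projection $\Pi$ of $\Sigma$, onto eigenvalues greater than $\eta/2$, such that*
$$\|\Sigma(1-\Pi)\|\le\eta,\qquad\|D_{[A_i,A_j]}\Pi\|\le C\eta^{-6}\quad\text{for all }i,j.$$
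*The constant is independent of $h$.*

*Proof.* At most $2/\eta$ eigenvalues exceed $\eta/2$, counted with multiplicity. Hence $(\eta/2,\eta)$ contains an open interval of length at least $\eta^2/6$ with no eigenvalue. Let $\Pi$ project onto the eigenvalues above this interval. Its rank is $n\le2/\eta$, and the first inequality holds. We may assume $n\ge1$.

Conjugating $\Sigma$ by $\pi(e^{tA})$ replaces $k(g)$ by $k(e^{-tA}g)$. Differentiation gives
$$D_A\Sigma-\Sigma D_A=\Sigma_A\quad\text{on }C_c^\infty(\mathcal X),$$
where $\Sigma_A$ is defined like $\Sigma$ with the weight $k_A(g)=\frac d{dt}k(e^{-tA}g)|_{t=0}$. In particular, $\|\Sigma_A\|_F\le\|k_A\|_1$, independently of $h$.

Let $e$ be an eigenfunction in the range of $\Pi$, with eigenvalue $\lambda$. Then $(\lambda-\Sigma)D_Ae=\Sigma_Ae$. On the range of $1-\Pi$ we have $\lambda-\Sigma\ge\eta^2/6$. Thus
$$\|(1-\Pi)D_Ae\|_2\le6\eta^{-2}\|\Sigma_Ae\|_2.$$
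Summing squares over an orthonormal eigenbasis of the range of $\Pi$ yields
$$\|Y_i\|_F\le C\eta^{-2},\qquad Y_i:=(1-\Pi)D_{A_i}\Pi.\tag{5}$$

Let $\rho_i=\Pi D_{A_i}\Pi$, regarded as a skew-symmetric $n\times n$ matrix. Skew-symmetry gives $\Pi D_{A_i}D_{A_j}\Pi=\rho_i\rho_j-Y_i^*Y_j$. Consequently
$$[\rho_i,\rho_j]-\sum_kc_{ij}^k\rho_k=Y_i^*Y_j-Y_j^*Y_i.$$
Lemma 1 applies with $E\le C\eta^{-4}$ and gives $\|\Pi D_{[A_i,A_j]}\Pi\|\le E+Cn^2(1+E)\le C\eta^{-6}$. The remaining part, $(1-\Pi)D_{[A_i,A_j]}\Pi=\sum_kc_{ij}^kY_k$, is bounded by (5). ∎

*Proof of Theorem 4.* Since $[G,G]$ is transitive and has Lie algebra $[\mathfrak g,\mathfrak g]$, the fields $D_{[A_i,A_j]}$ span every tangent space. Compactness of $V'$ and Lemma 2 give
$$\|\nabla e\|_2\le C\eta^{-6}\|e\|_2\quad\text{for all }e\in\operatorname{ran}\Pi.\tag{6}$$

We also use the mollification estimate $\|e-S_\delta e\|_2\le C\delta\|\nabla e\|_2$ for small $\delta$. To verify it, bound the squared left side by $\iint\psi_\delta(x,x')|e(x)-e(x')|^2$ and write $x'=\exp_x\xi$, where $|\xi|\le\delta$. We have
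$$|e(x)-e(x')|^2\le\delta^2\int_0^1|\nabla e(\exp_xt\xi)|^2\,dt.$$
The Jacobian of $\exp_x$ is uniformly bounded by homogeneity, and the geodesic flow preserves Liouville measure on $\{|\xi|\le\delta\}$. Integration proves the estimate.

Put $v=(u-S_\delta u)\mathbf 1_{V'}$, so that $\|v\|_2\le C$. For a unit vector $e\in\operatorname{ran}\Pi$, the function $e-S_\delta e$ is supported in a fixed compact set. Symmetry of $S_\delta$ and (6) give
$$|\langle v,e\rangle|=|\langle u,e-S_\delta e\rangle|\le C\delta\eta^{-6}.$$
Hence
$$\langle\Sigma v,v\rangle\le\|\Pi v\|_2^2+\eta\|v\|_2^2\le C(\delta^2\eta^{-12}+\eta).$$
Choose $\eta=\delta^{2/13}$. For $w\in L^2(\kappa)$, Cauchy–Schwarz gives
$$\Big|\int_W(T_vw)\,h\,dx\Big|=\Big|\int w(g)\langle v,\pi(g)h\rangle\,d\kappa(g)\Big|\le C\|w\|_{L^2(\kappa)}\,\delta^{1/13}.$$
Take the supremum over $h$. Since $\mu$ has bounded density and $T_v=T_{u-S_\delta u}$, the theorem follows. ∎

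## B. Proof of Theorem 1

We use three standard facts. Here $\gamma=(\gamma_j)$ is a standard Gaussian vector, and $\operatorname{wd}(\mathcal S)=\mathbb E\sup_{s\in\mathcal S}\langle\gamma,s\rangle$ is the Gaussian width. In a Hilbert space it is defined as the supremum over finite subsets. It is unchanged by taking convex hulls.

- **Type 2 of Schatten classes** (Tomczak-Jaegermann, 1974). For $p\ge2$,
$$\mathbb E\Big\|\sum_j\gamma_jY_j\Big\|_{S_p}\le C\sqrt p\,\Big(\sum_j\|Y_j\|_{S_p}^2\Big)^{1/2}.$$
- **Dual Sudakov inequality** (Ledoux and Talagrand, 1991). For any seminorm $\|\cdot\|_*$ on $\mathbb R^K$, the Euclidean unit ball has an $r$-net in that seminorm of log-size at most $Cr^{-2}(\mathbb E\|\gamma\|_*)^2$.
- **Sudakov and Dudley inequalities** (same reference). For a subset of a Hilbert space,
$$cr\sqrt{H(\mathcal S,r)}\le\operatorname{wd}(\mathcal S)\le C\int_0^{\operatorname{diam}\mathcal S}\sqrt{H(\mathcal S,t)}\,dt.$$

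The constants in these facts are universal. Requiring net points to lie in the set costs at most a factor of two in the radius.

### B.1 Proof of Proposition 1

*Step 1: single functions.* Partition $V$ into $K\le C(L/r)^d$ Borel cells $V_j$ of diameter at most $r/L$. Null cells do not affect $T_u$ and may be discarded. Write $v_j=\operatorname{vol}(V_j)$ and $T_j=T_{\mathbf 1_{V_j}}$.

Since $G$ preserves volume, $\mu\{x:gx\in V_j\}\le Cv_j$ for every $g$. Transitivity makes $g\mapsto gx$ a submersion. By compactness, $\kappa\{g:gx\in V_j\}\le Cv_j$ uniformly for $x\in\overline W$. Schur's test and direct integration give
$$\|T_j\|\le Cv_j,\qquad\|T_j\|_F^2\le Cv_j.$$
Since $\|T_j\|_{S_p}^p\le\|T_j\|^{p-2}\|T_j\|_F^2$, we get $\|T_j\|_{S_p}^2\le Cv_j^{2-2/p}$.

Take $p=2+\log K$. Hölder's inequality gives
$$\sum_jv_j^{1-2/p}\le K^{2/p}\operatorname{vol}(V)^{1-2/p}\le C.$$
The type 2 inequality now yields
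$$\mathbb E\Big\|\sum_j\gamma_jv_j^{-1/2}T_j\Big\|\le C\sqrt{2+\log K}.$$

Identify a step function $\sum_ju_j\mathbf 1_{V_j}$ with the vector $(\sqrt{v_j}\,u_j)_j$. Step functions bounded by one lie in a Euclidean ball of radius $\operatorname{vol}(V)^{1/2}$. Every $L$-Lipschitz task is uniformly within $r$ of such a step function on the cells. By dual Sudakov, the $L$-Lipschitz tasks have an $r$-net in the seminorm $\|T_u\|$ of log-size at most $Cr^{-2}\log(L/r)$, after rescaling $r$.

*Step 2: atoms.* Use Step 1 at radius $r/(2m)$ for each $f_i$, and apply (1). For each resulting tuple, the linear map $w\mapsto a_{w,f_1,\dots,f_m}$ from $L^2(\kappa)$ to $L^2(\mu^m)$ has Hilbert–Schmidt norm at most one. The image of the unit ball therefore has Gaussian width at most one. By Sudakov, it has an $(r/2)$-net of log-size at most $Cr^{-2}$. So the set $\mathcal A_L$ of atoms with $L$-Lipschitz factors satisfies
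$$H(\mathcal A_L,r)\le Cr^{-2}\log(L/r).$$

*Step 3: mixtures.* Let $\mathcal N$ be a smallest $(r/2)$-net of $\mathcal A_L$. Its diameter is at most $2$, and Step 2 gives
$$H(\mathcal N,t)\le C\max(t,r)^{-2}\log(L/r),\qquad0<t\le2.$$
By Dudley,
$$\operatorname{wd}(\operatorname{conv}\mathcal N)=\operatorname{wd}(\mathcal N)\le C\log(1/r)\sqrt{\log(L/r)}.$$
Every point of $\mathcal C_L$ is within $r/2$ of $\operatorname{conv}\mathcal N$. Sudakov's inequality at radius $r/2$ proves the first claim.

*Step 4: measurable functions.* Suppose that $[G,G]$ is transitive. Apply Theorem 4 and (1) with $\delta=cr^{13}$. Every point of $\mathcal C_\infty$ is then within $r/2$ of $\mathcal C_L$, for $L=Cr^{-13}$. This proves the second claim. ∎

### B.2 From Moments to Predictions

Let $J$ be as in Section 4.3.

**Lemma 3.** *Let $0<r\le1/2$, and let $\mathcal N\subset L^2(\mu^m)$ be finite. Suppose that $c_k^P$ is within $r$ of $\mathcal N$ for every $P\in\mathcal P$ and $k\in\{0,\dots,J\}^m$. Then there is a set $\mathcal E$ of at most $|\mathcal N|^{(J+1)^m}$ laws of the form $(1-r)P'+r\delta_{\mathbf 0}$, with $P'\in\mathcal P$, such that*
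$$\min_{Q\in\mathcal E}\mathrm{KL}(p_P\|p_Q)\le Cr^{2/\theta}\quad\text{for all }P\in\mathcal P.$$
*The constant depends only on $m$, $\theta$ and the label model.*

*Proof.* Expand $\Lambda(t,y)=\sum_jt^j\Lambda_j(y)$. For binary labels, $\Lambda_0=1$, $\Lambda_1=\beta y$, and the other terms vanish. For Gaussian labels, $\Lambda_j=\mathrm{He}_j(y/\sigma)/(j!\,\sigma^j)$, where $\mathrm{He}_j$ is the Hermite polynomial, and $\|\Lambda_j\|_2^2=\sigma^{-2j}/j!$. In both cases the $\Lambda_j$ are orthogonal in $L^2(\nu)$. Thus
$$\|p_P-p_{P'}\|_2^2=\sum_k\|c_k^P-c_k^{P'}\|_2^2\prod_i\|\Lambda_{k_i}\|_2^2.$$

Group the laws and choose representatives as in Algorithm 1, breaking ties in a fixed order. Let $P'$ represent $P$. Their moments with all $k_i\le J$ differ by at most $2r$. The other terms contribute at most $Cr^2$, because $\sum_{j>J}\|\Lambda_j\|_2^2\le Cr^2$. Hence $Q=(1-r)P'+r\delta_{\mathbf 0}$ satisfies $\|p_P-p_Q\|_2\le Cr$.

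We now use $\mathrm{KL}(p_P\|p_Q)\le\int(p_P-p_Q)^2/p_Q$. For noisy binary labels, $p_Q\ge(1-\beta)^m$, which gives $Cr^2$. For unrestricted binary labels, $p_Q\ge r$, which gives $Cr$. For Gaussian labels, Hölder's inequality gives
$$\int\frac{(p_P-p_Q)^2}{p_Q}\le\|p_P-p_Q\|_2^{2/\theta}\Big(\int(p_P-p_Q)^2\,p_Q^{-\theta/(\theta-1)}\Big)^{1-1/\theta}.$$
The last integral is bounded by a constant, because $p_P$, $p_Q$ and $1/p_Q$ are all at most $\exp(C+C\sum_i|y_i|)$. ∎

The next lemma is the standard progressive mixture bound (Yang and Barron, 1999).

**Lemma 4.** *Give countably many task laws $Q_j$ prior weights $\varpi_j$. Let $\hat P$ be the average of the posterior mixtures after $0,\dots,N$ data sets. For every $P$ and $j$,*
$$\mathbb E R(P,\Phi_{\hat P})\le\mathrm{KL}(p_P\|p_{Q_j})+\frac{\log(1/\varpi_j)}{N+1}.$$

*Proof.* By the chain rule, the expected divergences from $p_P$ to the data densities of the $N+1$ posterior mixtures sum to
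$$\mathrm{KL}\Big(p_P^{\otimes(N+1)}\,\Big\|\,\sum_l\varpi_l\,p_{Q_l}^{\otimes(N+1)}\Big).$$
Keeping only the $j$th term of the mixture bounds this by $(N+1)\mathrm{KL}(p_P\|p_{Q_j})+\log(1/\varpi_j)$. Divide by $N+1$ and use convexity of KL. ∎

### B.3 Completion of the Proof

First we prove that (II) implies (III). By Proposition 1 and Lemmas 3 and 4, Algorithm 1 satisfies
$$\sup_{P\in\mathcal P_G}\mathbb E R(P,\Phi_{\hat P})\le Cr^{2/\theta}+\frac{C(J+1)^m\,r^{-2}\log^3(1/r)}{N+1}.\tag{7}$$
For binary labels, take $r=c\varepsilon^{\theta/2}$. For Gaussian labels, apply (7) with some $\theta'\in(1,\theta)$ and take $r=c\varepsilon^{\theta'/2}$. The factor $(J+1)^m$ is then absorbed by $C\varepsilon^{\theta'-\theta}$. This proves (III), with an invariant $\hat P$.

Clearly (III) implies (I). If (II) fails, the lower bounds of Theorem 3, proved in Section C, contradict (I) as $L\to\infty$. ∎

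The same argument proves the upper bound in Theorem 3(b). The required moments of a law in $\mathcal P_{G,L}$ lie in $\mathcal C_{JL}$, so the first part of Proposition 1 applies.

## C. Proofs of Theorems 2 and 3

### C.1 Two Reductions

**Lemma 5.** *Suppose that $\mathcal P$ contains $n\ge16$ laws whose data densities satisfy $\|\sqrt{p_i}-\sqrt{p_j}\|_2\ge\rho$ for $i\ne j$. Suppose also that $\mathrm{KL}(p_i\|p_*)\le D$ for a fixed density $p_*$. Then $N(\varepsilon,\mathcal P)\ge(\log n)/(4D)$ for $\varepsilon<\rho^2/8$.*

*Proof.* Choose the index uniformly. Its mutual information with the training data is at most $ND$. If $ND\le\frac14\log n$, Fano's inequality shows that every estimate of the index is wrong with probability at least $1/2$. Estimate it by the $p_i$ nearest to $p_{\hat\Phi}$ in Hellinger distance. An error forces $p_{\hat\Phi}$ to be at distance at least $\rho/2$ from the truth. Since KL dominates squared Hellinger distance, the average risk is at least $\rho^2/8$. ∎

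Every task law has $\mathrm{KL}(p_P\|1)\le C$, and $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$. Hence $n$ laws at pairwise $L^1$ distance at least $c$ force $N(\varepsilon,\mathcal P)\ge c\log n$ for all $\varepsilon$ below a fixed constant.

The second reduction places an arbitrary template inside an invariant law. It uses the hard-core thinning of Matérn (1960). Assume that $G$ is transitive, and fix a closed ball $B\subset W$. By properness,
$$\Omega=\{g:gB\cap\overline W\ne\emptyset\}$$
is a compact neighborhood of the identity. Let $\kappa_\Omega$ be normalized left Haar measure on $\Omega$.

**Lemma 6.** *There is $\alpha\in(0,1)$ with the following property. For every random task $f_0$ vanishing outside $B$, there is an invariant law whose restriction to $W$ agrees with*
$$(1-\alpha)\,\delta_{\mathbf 0}+\alpha\operatorname{Law}(f_0\circ g^{-1}),$$
*where $g\sim\kappa_\Omega$ is independent of $f_0$. If $f_0$ is $L$-Lipschitz, the invariant law belongs to $\mathcal P_{G,2L}$.*

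*Proof.* Take a Poisson process on $G$ with left Haar intensity $|\cdot|$. Retain a point $g$ if no other point lies in $g\Omega^{-1}\Omega$. The retained process is invariant under left multiplication and has constant intensity $e^{-|\Omega^{-1}\Omega|}$.

At most one retained point lies in $\Omega$. Such a point therefore exists with probability $\alpha=|\Omega|e^{-|\Omega^{-1}\Omega|}\in(0,1)$, and its conditional law is $\kappa_\Omega$.

The sets $gB$ for retained points are disjoint, since $gB\cap g'B\ne\emptyset$ implies $g^{-1}g'\in\Omega\subset\Omega^{-1}\Omega$. Attach an independent copy $f_g$ of $f_0$ to each retained point, and set $f=\sum_gf_g\circ g^{-1}$. This task has the required law. At most two summands contribute to $f(x)-f(x')$, which gives the Lipschitz claim. ∎

Let $\varphi(t)=\mathbb E[\operatorname{sign}y\mid f(x)=t]$. In each label model, $\varphi$ is smooth and odd, with positive derivative on $[-1,1]$.

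### C.2 Proof of Theorem 3(a)

Fix $x_0\in W$. By properness, its orbit is a closed embedded submanifold. It has dimension less than $d$, since otherwise it would be open and equal to the connected space $\mathcal X$.

The function $\chi(x)=\operatorname{dist}(x,Gx_0)$ is invariant and $1$-Lipschitz. It is smooth with unit gradient on some open subset of $W$. Its law under $\mu$ therefore dominates a positive multiple of Lebesgue measure on some interval.

Divide that interval into $K=\lfloor cL\rfloor$ equal parts, and let $b_j$ be the tent function of height one on the $j$th part. For $s\in\{\pm1\}^K$, the task $f_s=\sum_js_j\,b_j\circ\chi$ is invariant, and it is $L$-Lipschitz if $c$ is small.

The Gilbert–Varshamov bound provides $e^{cK}$ sign vectors that pairwise differ in at least $K/8$ places. Their data densities satisfy
$$\|p_s-p_{s'}\|_1\ge\int|\varphi(f_s)-\varphi(f_{s'})|\,d\mu\ge c.$$
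Lemma 5 gives $N(\varepsilon,\mathcal P_{G,L})\ge cL$. ∎

### C.3 Proof of the Lower Bound in Theorem 3(b)

Let $\mathfrak h$ be the Lie algebra of the stabilizer of $x_0\in W$. If $[\mathfrak g,\mathfrak g]+\mathfrak h=\mathfrak g$, one orbit of $[G,G]$ is open. Since $[G,G]$ is normal and $G$ is transitive, all its orbits are then open. Connectedness would make $[G,G]$ transitive, contrary to assumption.

Hence some nonzero linear functional on $\mathfrak g$ vanishes on $[\mathfrak g,\mathfrak g]+\mathfrak h$. It is $\operatorname{Ad}(G)$-invariant because $G$ is connected. It therefore defines a nowhere vanishing invariant one-form $\omega$ on $\mathcal X$. The form is closed by the Maurer–Cartan equation.

Choose a small ball $B(x_0,3a)\subset W$ on which $\omega=d\chi$. Put $B=\overline{B(x_0,a)}$ and $B_0=B(x_0,a/4)$. Let $b:\mathcal X\to[0,1]$ be Lipschitz, equal to one on $B(x_0,a/2)$ and zero outside $B$. For $\lambda\ge1$, apply Lemma 6 to
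$$f_0=\varphi^{-1}\big(\varphi(1)\,b\cos(\lambda\chi+\zeta)\big),$$
extended by zero, where $\zeta$ is uniform on $[0,2\pi]$. This gives a law $P_\lambda\in\mathcal P_{G,C\lambda}$.

If $g^{-1}B_0$ meets $B$, it lies in $B(x_0,3a)$. Invariance of $\omega$ then shows that $\chi\circ g^{-1}-\chi$ is constant on $B_0$. Thus, for $x_1,x_2\in B_0$ and $t=\chi(x_1)-\chi(x_2)$,
$$\mathbb E_{P_\lambda}[\operatorname{sign}y_1\operatorname{sign}y_2\mid x_1,x_2]=F(x_1,x_2)\cos\lambda t,$$
where
$$F(x_1,x_2)=\frac{\alpha\,\varphi(1)^2}{2}\int b(g^{-1}x_1)\,b(g^{-1}x_2)\,d\kappa_\Omega(g).$$
The function $F$ is independent of $\lambda$. Group elements near the identity show that $F\ge c$ on $B_0^2$. Therefore
$$\|p_{P_\lambda}-p_{P_{\lambda'}}\|_1\ge c\int_{B_0^2}(\cos\lambda t-\cos\lambda't)^2\,d\mu^2.$$

Since $d\chi\ne0$, the variable $t$ has an absolutely continuous distribution. The integrand equals one plus a linear combination of cosines at frequencies $2\lambda$, $2\lambda'$ and $\lambda\pm\lambda'$. By the Riemann–Lebesgue lemma, the integral is at least $\frac12\mu(B_0)^2$ whenever $\lambda$, $\lambda'$ and $|\lambda-\lambda'|$ are at least a fixed $\lambda_0\ge1$.

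The frequencies $\lambda_0,2\lambda_0,\dots$ thus give $\lfloor cL\rfloor$ laws in $\mathcal P_{G,L}$ at pairwise distance at least $c$. Lemma 5 gives $N(\varepsilon,\mathcal P_{G,L})\ge c\log L$. ∎

### C.4 Proof of Theorem 2

*Step 1: a linear family of laws.* For large $\ell$, choose $K\asymp\ell^d$ disjoint balls $B_1,\dots,B_K\subset B$ of radius $1/\ell$. Let $t=(t_S)$ be indexed by the $m$-element subsets of $\{1,\dots,K\}$, with Euclidean norm $|t|\le3^{-m}$.

Bonami's inequality states that $\|F\|_4\le3^{m/2}\|F\|_2$ for polynomials of degree at most $m$ on $\{\pm1\}^K$ (O'Donnell, 2014). With Hölder's inequality it gives $\|F\|_2\le3^m\|F\|_1$. So the functional $F\mapsto\sum_St_S\hat F(S)$ on these polynomials has norm at most one with respect to $L^1$.

By Hahn–Banach, it is represented by a function $\phi_t$ with $|\phi_t|\le1$ and mean zero. Under the probability density $1+\phi_t$, the product $\prod_{j\in S}s_j$ has mean $t_S$ if $|S|=m$, and mean zero if $0<|S|<m$.

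Apply Lemma 6 to $f_0=\sum_js_j\mathbf 1_{B_j}$, and call the resulting data density $p_t$. Let $B_S\subset\mathcal X^m$ be the set of tuples with one point in each $B_j$, $j\in S$. These sets are disjoint. Put $O(y)=\frac12(\Lambda(1,y)-\Lambda(-1,y))$, a nonzero element of $L^2(\nu)$.

For fixed $g,x,y$, the product $\prod_i\Lambda(f_0(g^{-1}x_i),y_i)$ has degree at most $m$ in $s$. Its coefficient at an $m$-element set $S$ is $\mathbf 1_{gB_S}(x)\prod_iO(y_i)$. Hence
$$p_t=p_0+\alpha\,(\Gamma t)(x)\prod_iO(y_i),\qquad\Gamma t=\int\sum_St_S\mathbf 1_{gB_S}\,d\kappa_\Omega(g).$$
Moreover, $1-\alpha\le p_t\le\prod_i\sup_{|u|\le1}\Lambda(u,y_i)$. It follows that
$$\mathrm{KL}(p_t\|p_0)\le C\|\Gamma t\|_2^2,\qquad\|\sqrt{p_t}-\sqrt{p_{t'}}\|_2\ge c\|\Gamma(t-t')\|_2.\tag{8}$$

*Step 2: many directions survive averaging.* Jensen's inequality and disjointness give $\|\Gamma\|^2\le C\ell^{-dm}$. For a coordinate vector $e_S$,
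$$\|\Gamma e_S\|_2^2=\iint\mu^m(gB_S\cap g'B_S)\,d\kappa_\Omega(g)\,d\kappa_\Omega(g').$$
Restrict $g$ to a fixed identity neighborhood $U$ with $UB\subset W$ and $UU\subset\Omega$. Restrict $g'=gh$ to $h$ within distance $c/\ell$ of the identity. These pairs have measure at least $c\ell^{-q}$.

Such an $h$ moves the center of each $B_j$ by at most $1/(2\ell)$. Thus $B_j\cap hB_j$ contains a ball of radius $1/(2\ell)$, and
$$\|\Gamma e_S\|_2^2\ge c_1\ell^{-dm-q}$$
for a constant $c_1>0$.

The $\binom Km\asymp\ell^{dm}$ squared singular values of $\Gamma$ therefore have average at least $c_1\ell^{-dm-q}$ and maximum at most $C\ell^{-dm}$. Hence some number $n\ge c\ell^{dm-q}$ of them are at least $\frac12c_1\ell^{-dm-q}$.

*Step 3: packing.* The image of $\{|t|\le3^{-m}\}$ under $\Gamma$ contains a centered $n$-dimensional Euclidean ball of radius $\rho$, where $\rho^2=c\ell^{-dm-q}$. That ball contains $2^n$ points at pairwise distance at least $\rho/2$. Since $dm>q$, we have $n\ge4$ for large $\ell$. By (8) and Lemma 5,
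$$N(\varepsilon,\mathcal P_G)\ge c\,n/\rho^2\ge c\ell^{2dm}\quad\text{whenever }\varepsilon\le c\ell^{-dm-q}.$$
Taking $\ell\asymp\varepsilon^{-1/(dm+q)}$ proves the theorem. ∎

## D. Proof of Theorem 5

*Changing the pose law.* Let $\kappa'$ be another pose law. Take $g'\sim\kappa'$ and, independently, $g''$ uniform on a sufficiently large compact subset of $G$. The density of $g''g'$ is bounded below on $\operatorname{supp}\kappa$, so $\kappa\le C\operatorname{Law}(g''g')$. Absorbing $g''$ into the template gives
$$\mathcal P_G(\kappa,M)\subset\mathcal P_G(\kappa',CM).$$
The same argument applies when the original pose law is on a larger Lie group containing $G$, with $g''$ drawn from that group.

We may therefore assume that $M$ is an integer and that $\kappa$ is the image of Lebesgue measure on $[0,1]^q$ under a smooth chart $t\mapsto g(t)$. If $P\in\mathcal P_G(\kappa,M)$ has density $\omega\le M$ with respect to $\operatorname{Law}(f_0\circ g)$, then
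$$c_k^P(x)=\mathbb E_{f_0}\int\omega(f_0\circ g)\prod_if_0(gx_i)^{k_i}\,d\kappa(g).$$
Thus every moment of $P$ lies in $M\mathcal C_\infty$.

*The learner.* Fix a closed smooth embedding $\mathcal X\subset\mathbb R^{d'}$. A *code* $z=(q,M,L,A)$ consists of three positive integers and a polynomial map $A:\mathbb R^q\times\mathbb R^{d'}\to\mathbb R^{d'}$ with rational coefficients. Encode these data in binary in a standard prefix-free way, and let $|z|$ be the length.

Let $\mathcal C_z$ be the closed convex hull in $L^2(\mu^m)$ of the functions
$$x\mapsto M\int_{[0,1]^q}w(t)\prod_iF_i(A(t,x_i))\,dt,$$
where $|w|\le1$ and each $F_i:\mathbb R^{d'}\to[-1,1]$ is $L$-Lipschitz. This set is compact by Arzelà–Ascoli.

Choose $r$ from $\varepsilon$ as in Section B.3. This choice involves only the constant in Lemma 3, so it does not depend on the action. Let $\mathcal N_z$ be a smallest $(r/2)$-net of $\mathcal C_z$. Apply Lemma 3 to the class of all task laws whose moments with $k_i\le J$ are within $r$ of $\mathcal N_z$. This gives a finite candidate set $\mathcal E_z$.

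Give each member of $\mathcal E_z$ the weight $2^{-|z|}/|\mathcal E_z|$. By Kraft's inequality the total is at most one, so normalization can only increase the weights. The learner is that of Lemma 4 with this prior.

*A short code for the true action.* We claim that some code satisfies
$$|z|\le C/r,\qquad d_{\rm Haus}(\mathcal C_z,M\mathcal C_\infty)\le r/8.\tag{9}$$

Use the true $q$ and $M$. By Theorem 4 and (1), replacing every factor $f_i$ by $S_\delta f_i$, with $\delta=cr^{13}$, changes $M$ times an atom by at most $r/16$. On the compact set $V$, Riemannian and Euclidean distances are comparable. Each $S_\delta f_i|_V$ therefore extends to an $L$-Lipschitz function $F_i:\mathbb R^{d'}\to[-1,1]$, with $L=\lceil Cr^{-13}\rceil$. Conversely, any such $F_i$ restricts to a task on $\mathcal X$.

The Hausdorff bound in (9) now follows if
$$|A(t,x)-g(t)x|\le\xi:=\frac r{16mML}\quad\text{on }[0,1]^q\times\overline W.$$
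The map $(t,x)\mapsto g(t)x$ extends from this compact set to a smooth map on $\mathbb R^{q+d'}$. By Jackson's approximation theorem, for every $\gamma>0$ it has a polynomial approximation on a fixed enclosing box, with error at most $\xi/2$ and degree $n\le C_\gamma\xi^{-\gamma}$.

A bounded polynomial of degree $n$ on this box has coefficients at most $C^{n+1}$. Rounding them to $O(n+\log(1/\xi))$ bits keeps the total error below $\xi$. The code length is at most $C(n+1)^{q+d'}(n+\log(1/\xi))$. Since $\xi\asymp r^{14}$, a sufficiently small fixed $\gamma$ makes this at most $C/r$. This proves (9).

*The risk.* For this code, every moment of every $P\in\mathcal P_G(\kappa,M)$ is within $r/8+r/2<r$ of $\mathcal N_z$. Hence some $Q\in\mathcal E_z$ has $\mathrm{KL}(p_P\|p_Q)\le Cr^{2/\theta}$. By (9) and Proposition 1,
$$\log|\mathcal N_z|\le H(M\mathcal C_\infty,r/8)\le Cr^{-2}\log^3(1/r).$$
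The negative logarithm of the prior weight of $Q$ is therefore at most
$$C/r+C(J+1)^m\,r^{-2}\log^3(1/r).$$
Lemma 4 gives the bound (7) uniformly over $\mathcal P_G(\kappa,M)$. The choice of $r$ completes the proof. ∎
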